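# The value of flow forecasts in sediment replenishment under frequent random observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sediment stock below a dam is washed away by a finite Markov chain of flow regimes and can be refilled only at Poisson visits of intensity $\lambda$. We ask how much long-run cost is saved by knowing the future flow. Suppose that refilling pays in every regime. As $\lambda\to\infty$, an explicit threshold rule that ignores the switching matrix is then optimal up to $O(\lambda^{-2})$ among policies without forecasts. If in addition two sediment-moving regimes have different thresholds, a perfect forecast saves $(\frac23\Lambda+o(1))\lambda^{-5/3}\ln\lambda$. The constant $\Lambda$ is explicit up to a universal factor, the ground-state constant of a curve in a Brownian potential. A forecast covering the transport of $\lambda^\theta$ stocks secures a limiting share of this saving that is $0$ for $\theta\le2/3$, is $1$ for $\theta\ge4/3$, and is linear in between. If refilling instead pays in one regime and loses in another, a forecast covering a single stock has a value bounded away from zero.

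## 1. Introduction

### 1.1 Problem background

Dams cut off the sediment supply of rivers, and managers compensate by placing stockpiles downstream. Yoshioka (2020) modelled this practice as an impulse control problem. A Markov chain of flow regimes erodes the stock, an empty stock is penalized, and refilling is possible at a fixed plus a proportional cost, but only at random visits.

The theme of that model is incomplete information. A manager can visit more often, identify the switching matrix, or try to predict the flow. Choosing among these requires knowing what each is worth. Yoshioka (2020) solved the case of one regime, where only the first choice arises. The regime-switching problem was computed numerically, and its limit of frequent observation was left open.

### 1.2 Mathematical background

Control at Poisson times goes back to Wang (2001); see also Menaldi and Robin (2017). Saarinen (2022) studies its high-intensity limit for diffusions. The sediment model has been extended to execution delay (Yoshioka and Yaegashi, 2020), to jumps and algae (Yoshioka et al., 2020), and to rational inattention (Yoshioka and Tsujimura, 2021). Advance demand information is a classical subject in inventory theory (Gallego and Özer, 2001), and perfect foresight is a standard source of lower bounds (Brown et al., 2010). We know of no result in this literature that gives the order of the value of a forecast in the present model.

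The answer comes from another subject. The best curve through two-dimensional noise gains a comparable amount at every length scale. This produces the logarithms in minimax matching (Leighton and Shor, 1989) and in the random field Ising model (Ding and Wirth, 2023). Otto et al. (2025) found the leading asymptotics for a curve in a Brownian potential, and Dembin et al. (2025) found the fluctuations; see also Otto and Palmieri (2026). We use one theorem of Otto et al. and one of Dembin et al. Our decomposition into orthogonal scales, with rounding and counting of coarse curves, also follows this line of work.

### 1.3 Our contribution

We treat an arbitrary finite irreducible flow chain, allowing regimes with no transport, under the long-run average cost. When refilling pays in every regime, Theorem 1 expands the optimal cost for large $\lambda$ and gives an explicit policy that attains the expansion. Under a further non-degeneracy condition, Theorem 2 gives the value of a forecast with its sharp leading constant, uniformly in the forecast lead.

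The Brownian potential is absent from the model and has to be derived from it. The main work is to show that the successive depletion points form a curve with a quadratic steering cost. This must be done for every policy, including those that anticipate the flow and thereby bias its statistics.

### 1.4 Organization of this paper

Section 2 defines the model. Section 3 states and proves the results. Section 4 concludes.

## 2. Mathematical model

### 2.1 Un-controlled dynamics

The regime $\alpha_t$ is an irreducible Markov chain on a finite set $M$, with rates $\nu_{ij}$, stationary law $\pi$ and any initial state. The transport rates $S_i\ge0$ are not all zero. Set
$$A_t=\int_0^tS_{\alpha_r}\,dr,\qquad m=\sum_i\pi_iS_i,\qquad m_2=\sum_i\pi_iS_i^2,\qquad M_+=\{i:S_i>0\}.$$

We use the transport $A$ as a clock. Let $\beta(x)$ be the regime at time $\inf\{t:A_t>x\}$. It is an irreducible chain on $M_+$ with stationary law $p_i=\pi_iS_i/m$ and generator $G$, where $G_{ij}=\hat\nu_{ij}/S_i$ for $i\ne j$. Here $\hat\nu_{ij}$ is the rate of passing from $i$ to $j$ directly or through regimes outside $M_+$. For a function $\phi$ on $M_+$, write $\bar\phi=\sum p_i\phi_i$ and $\tilde\phi=\phi-\bar\phi$.

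Let $\mathcal N$ be the set of values of $A$ at the jump times of $\alpha$. By uniformization, $\mathcal N\setminus\{0\}$ is contained in a Poisson process of finite rate $\nu_*$.

### 2.2 Controlled dynamics

Visits form a Poisson process of intensity $\lambda$, independent of $\alpha$. The stock starts at $Y_0=1$ and obeys $dY_t=-S_{\alpha_t}\mathbf 1_{\{Y_t>0\}}dt$ between visits. At a visit $\tau$ the manager adds $\eta_\tau\in\{0,1-Y_{\tau-}\}$.

A policy has *lead* $H\in[0,\infty]$ if $\eta_\tau$ is determined by the visits up to $\tau$, an independent random seed, and the path of $\alpha$ up to time $\inf\{t\ge\tau:A_t\ge A_\tau+H\}$. Thus the lead is measured in full stocks. Future visits are never known.

### 2.3 Performance index and value function

Fix $c,d>0$. The value $u(\lambda,H)$ is the infimum, over policies with lead $H$, of
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T\mathbf 1_{\{Y_t=0\}}dt+\sum_{\tau\le T}\big(c\eta_\tau+d\,\mathbf 1_{\{\eta_\tau>0\}}\big)\Big].$$

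Below, $C$ and $\kappa$ are large and small positive constants that may change between lines. They depend on the model and on a tolerance $\delta$ where one is fixed, but never on $\lambda$, $H$ or the policy.

## 3. Mathematical analysis

### 3.1 Main results

Until Section 3.6 we take $\lambda$ large and assume that refilling pays in every regime:
$$(c+d)\max_iS_i<1.\tag{1}$$
Define
$$a_i=S_i\ln\frac{1-cS_i}{dS_i}>0\quad(i\in M_+),\qquad a_i=0\quad(i\notin M_+).$$
The *local rule* refills at a visit in regime $i$ exactly when $Y\le a_i/\lambda$.

***Theorem 1***

*Assume (1). As $\lambda\to\infty$, both $u(\lambda,0)$ and the cost of the local rule equal*
$$(c+d)m+\frac d\lambda\sum_i\pi_iS_ia_i+O(\lambda^{-2}).$$

The local rule uses only the current observation. Theorem 1 therefore also holds for the manager of Yoshioka (2020), who sees the river only at visits.

The next theorem involves a universal constant. Let $W_0,W_1,\dots$ be independent two-sided Brownian motions. For $h\in\mathbb R^{K+1}$ write $\nabla h_j=h_{j+1}-h_j$ and
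$$W(h)=\sum_{j<K}W_j(h_j),\qquad D(h)=\tfrac12\sum_{j<K}(\nabla h_j)^2,\qquad Z_K=\max_{h_0=h_K=0}\big(W(h)-D(h)\big).$$
There is $\alpha_*\in(0,\infty)$ such that, for powers of two $K\ge4$ and all $t>0$,
$$\lim_{K\to\infty}\frac{\mathbb EZ_K}{K\ln K}=\alpha_*,\qquad \mathbb P(|Z_K-\mathbb EZ_K|\ge tK)\le Ce^{-\kappa t^{3/2}}.\tag{2}$$
The limit is Theorem 2 of Otto et al. (2025). The tail bound is Theorem 1.2 of Dembin et al. (2025), in dimension and codimension one with Hurst parameter $1/2$.

***Theorem 2***

*Assume (1), and that $a$ is not constant on $M_+$. Set*
$$\Lambda=\alpha_*\,d\,m_2^{1/3}\Big(\sum_{i,j\in M_+}\pi_i\hat\nu_{ij}(a_i-a_j)^2\Big)^{2/3},\qquad J=\ln\max\Big\{1,\frac{\min\{H,\lambda^{4/3}\}}{\lambda^{2/3}}\Big\}.$$
*For each $\delta>0$ there is $C$ such that, for all large $\lambda$ and all $H\in[0,\infty]$,*
$$\Big|\lambda^{5/3}\big(u(\lambda,0)-u(\lambda,H)\big)-\Lambda J\Big|\le\delta J+C.$$
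*In particular,*
$$u(\lambda,0)-u(\lambda,\infty)\sim\tfrac23\,\Lambda\,\lambda^{-5/3}\ln\lambda .$$

***Remark 1***

The exponents have a heuristic explanation. A stock that runs out in regime $i$ causes an excess cost of about $da_i/\lambda$. Moving the thresholds by $v/\lambda$ costs of order $v^2/\lambda$ per refill. Over $L$ refills, it carries about $L^2v/\lambda$ depletion points across a regime switch. Choosing the better direction gains about $\lambda^{-1}\sqrt{v/\lambda}$ per refill, whatever $L$ is. The balance $v=\lambda^{-1/3}$ gives $\lambda^{-5/3}$. This gain is available at each scale from $L=\lambda^{2/3}$, where one switch is crossed, to $L=\lambda^{4/3}$, where the shift is a whole stock.

### 3.2 An exactly-solvable cycle

Let $0=T_0<T_1<\cdots$ be the refill times. Cycle $k$ runs from $T_k$ to $T_{k+1}$, and its stock runs out at the *depletion point* $x_k=A_{T_k}+1$. Set
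$$i_k=\beta(x_k),\qquad \zeta_k=\lambda(x_{k+1}-x_k-1),\qquad \Delta_k=\lambda\operatorname{dist}(x_k,\mathcal N).$$
Each refill costs $(c+d)\eta+dY_{\tau-}$. By mass balance, the cost up to $T$ is therefore $(c+d)(A_T+Y_T-1)+\mathcal C_T$, with the excess cost
$$\mathcal C_T=\int_0^T\big(1-(c+d)S_{\alpha_t}\big)\mathbf 1_{\{Y_t=0\}}dt+d\sum_{0<T_k\le T}Y_{T_k-}.$$
Let $e_k=\mathcal C_{T_{k+1}}-\mathcal C_{T_k}$. By (1),
$$\lambda e_k\ge\kappa|\zeta_k|.\tag{3}$$

Call a policy *regular* if it never refills when $Y>1/2$ and follows the local rule after some deterministic time. Then all $x_k$ are integrable and $x_{k+1}-x_k\ge1/2$.

***Proposition 1***

*Let $0\le g\le C$.*

*(a) Suppose $\lambda\,\mathbb E\sum_{k<n}e_k\ge ng$ for every regular policy with lead $H$ and every multiple $n$ of some integer. Then $u(\lambda,H)\ge(c+d)m+mg/\lambda-C\lambda^{-2}$.*

*(b) Suppose that, from each initial regime, some rule with lead $H$ gives $\lambda\,\mathbb E\sum_{k<n}e_k\le ng$ and $\zeta_k\ge-C$, consulting the flow only up to transport $\max\{x_n,n+Cn/\lambda\}+2$. Then some policy with lead $H$ costs at most $(c+d)m+mg/\lambda+C(\lambda^{-2}+(n\lambda)^{-1})$. If the rule is the local rule, so is this policy.*

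**(Proof of Proposition 1)**

(a) Simulate a given policy. Refill at a visit when the actual stock is at most $1/2$ and the simulation has refilled since the last actual refill. This does not increase the number of refills. If the actual stock is empty at time $t$ and the simulated one is not, there was no visit in the preceding period of length $1/(2\max S)$. Up to a bounded term, the cost is $\int(cS+(1-cS)\mathbf 1_{\{Y=0\}})dt$ plus $d$ per refill. The average cost thus grows by at most $e^{-\kappa\lambda}$.

Now switch to the local rule at $T=n/m$. The transport passing while the stock is empty is at most $\mathcal C_T/\kappa$. Hence at most $|mT-A_T|+1+\mathcal C_T/\kappa$ of the first $n$ cycles are unfinished at $T$. Each has conditional expected excess cost at most $C/\lambda$ after $T$. So $ng/\lambda\le(1+C/\lambda)\mathbb E\mathcal C_T+o(T)$, which proves (a).

(b) After the $n$ cycles, use the local rule for $\lceil C(1+n/\lambda)\rceil$ more. This round carries at least $n$ units, and all the flow it consulted is now in the past. Repeat. By the strong Markov property, each round has conditional expected excess cost at most $(ng+C+Cn/\lambda)/\lambda$. At most $A_T/n+1$ rounds start by time $T$. ∎

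Now freeze the regime. Fix $i\in M_+$, drop the index, and set $q=1/S-c>d$ and $b=S-a$. In the coordinate $t=\lambda(A-x_k)$, visits have rate $1/S$, and refilling at $t$ gives $\lambda e_k=F_d(t)$, where $F_d(t)=qt^+-d\,t$.

For $z\ge0$, stopping at the first visit after $-z$ gives the mean position $S-z$ and the mean payoff $qSe^{-z/S}+d(z-S)$. For $z=a-v$ these are
$$b+v\qquad\text{and}\qquad da+dS\big(e^{v/S}-1-v/S\big).\tag{4}$$

Let $\mathcal U(t)$ be the mean payoff of the first visit after $\max\{t,-a\}$. Direct calculation gives $\mathcal U'=(\mathcal U-F_d)^+/S$ and $\mathcal U\ge da$. Hence the process that equals $\mathcal U(t)$ before stopping and the payoff afterwards is a submartingale. So every integrable stopping time $\hat\zeta$ at a visit, from any starting point, satisfies $\mathbb EF_d(\hat\zeta)\ge dS\ln(q/d)$. Applying this with $d+\theta\in(0,q)$ in place of $d$ gives
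$$\mathbb EF_d(\hat\zeta)\ge(d+\theta)S\ln\frac q{d+\theta}+\theta\,\mathbb E\hat\zeta\ge da+\theta(\mathbb E\hat\zeta-b)-\frac{(1+\delta)S\theta^2}{2d}.\tag{5}$$
The last step is Taylor's formula, valid for $|\theta|$ small in terms of $\delta$.

We transfer these facts to the switching flow. Let $\mathbb E_k$ denote conditioning on the field $\mathcal G_k$ generated by the *whole* flow, the seed, and the visits up to $T_k$.

***Proposition 2***

*(a) Fix $\delta>0$. Under any regular policy, $\zeta_k=b_{i_k}+v_k+\xi_k+r_k$, where $v_k$ is $\mathcal G_k$-measurable, $|v_k|\le1$, $\xi_k$ is $\mathcal G_{k+1}$-measurable, $\mathbb E_k\xi_k=0$, $\mathbb E_k\xi_k^2\le C$, and*
$$\lambda\mathbb E_ke_k\ge da_{i_k}+\frac{d\,v_k^2}{2(1+\delta)S_{i_k}}+\kappa\,\mathbb E_k|r_k|-Ce^{-\kappa\Delta_k}.\tag{6}$$

*(b) Let cycle $k$ end at the first visit with $Y\le(a_{i_k}-v_k)/\lambda$, where $v_k$ is $\mathcal G_k$-measurable and $|v_k|\le\min_{M_+}a$. Alternatively, let it follow the local rule and set $v_k=0$. Then $\zeta_k\ge-C$, and $\zeta_k$ has a uniform exponential tail given $\mathcal G_k$. The quantities $\mathbb E_k\zeta_k$ and $\lambda\mathbb E_ke_k$ are given by (4) up to $O(e^{-\kappa\Delta_k})$.*

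**(Proof of Proposition 2)**

(a) Choose $\ell$ with $qe^{-\ell/S}\le d/2$ in every regime of $M_+$. If $\Delta_k\le\ell$, take $v_k=\xi_k=0$ and use (3).

Otherwise let $t_0$ be the time at which $A=x_k-\ell/\lambda$. Give each later time $t$ the frozen coordinate $-\ell+\lambda S(t-t_0)$, where $S=S_{i_k}$. It agrees with $\lambda(A_t-x_k)$ until it reaches $\Delta_k$. Let $\tau_+$ be the first nonnegative frozen coordinate of a visit.

Call the cycle *early* if $T_{k+1}<t_0$. In that case let $\hat\zeta$ be the frozen coordinate of the first visit after $t_0$, and let $\zeta^\circ=S-\ell$ be its mean. Otherwise let $\hat\zeta=\zeta^\circ$ be the smaller of $\tau_+$ and the frozen coordinate of $T_{k+1}$. Then $\hat\zeta$ is a stopping time as in (5). The variable $\zeta^\circ$ is $\mathcal G_{k+1}$-measurable, has the same conditional mean, and has a bounded conditional second moment. There are three cases.

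- If the cycle is early, then $\lambda e_k=-d\zeta_k$ and $\zeta^\circ-\zeta_k\ge S$. The mean of $F_d(\hat\zeta)$ is at most $dS/2-d\zeta^\circ$. So $\lambda e_k$ exceeds this mean by at least $\frac d2|\zeta_k-\zeta^\circ|$.
- If it is not early and $\tau_+<\Delta_k$, then $\lambda e_k\ge F_d(\hat\zeta)+\kappa|\zeta_k-\zeta^\circ|$, because any wait beyond $\tau_+$ is spent empty.
- If it is not early and $\tau_+\ge\Delta_k$, the same inequality follows from (3) with an error $C(1+\tau_+)$.

Since $\tau_+$ is exponential,
$$\lambda\mathbb E_ke_k\ge\mathbb E_kF_d(\hat\zeta)+\kappa\mathbb E_k|\zeta_k-\zeta^\circ|-Ce^{-\kappa\Delta_k}.$$
Let $\hat v=\mathbb E_k\zeta^\circ-b$, and let $v_k$ be its truncation to a small interval $[-v_0,v_0]$. Set $\xi_k=\zeta^\circ-\mathbb E_k\zeta^\circ$ and $r_k=\zeta_k-\zeta^\circ+\hat v-v_k$. Use (5) with $\theta=dv_k/((1+\delta)S)$. Since $\theta(\hat v-v_k)\ge\kappa|\hat v-v_k|$, we obtain (6).

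(b) The cycle ends with $Y\le C/\lambda$, at the latest at the first visit after depletion. So $|\zeta_k|$ and $\lambda e_k$ are at most $C$ times one plus a standard exponential variable. If $\Delta_k>2\max a$, the true and frozen cycles coincide outside an event of conditional probability at most $e^{-\kappa\Delta_k}$. ∎

### 3.3 Full problem without forecasts

From now on $f=d\tilde a$. Note that $md\bar a=d\sum\pi_iS_ia_i$.

**(Proof of Theorem 1)**

Solve $\psi-e^G\psi=f$ on $M_+$, and set $\Psi(j)=\mathbb E[\psi(\beta(1))\mid\alpha_0=j]$ for $j\in M$. Then $f=\psi-\Psi$ on $M_+$. With lead $0$, the strong Markov property gives $\mathbb E\psi(i_{k+1})=\mathbb E\Psi(\alpha_{T_{k+1}})$. Also $\alpha_{T_{k+1}}=i_k$ unless $\Delta_k\le|\zeta_k|$. Therefore
$$\Big|\mathbb E\sum_{k<n}f(i_k)\Big|\le C+C\sum_{k<n}\mathbb P(\Delta_k\le|\zeta_k|).$$
The strong Markov property at $T_k$ gives $\mathbb P(\Delta_k\le t)\le Ct/\lambda$, so $\mathbb E(1+\Delta_k)^{-2}\le C/\lambda$.

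For a regular policy and any $z\ge1$, the Chebyshev and Markov inequalities give
$$\mathbb P(\Delta_k\le|\zeta_k|\mid\mathcal G_k)\le C_z(1+\Delta_k)^{-2}+2\,\mathbb E_k|r_k|/z.$$
For large $z$, the last term is absorbed by the term $\kappa\mathbb E_k|r_k|$ in (6). Hence $\lambda\mathbb E\sum_{k<n}e_k\ge nd\bar a-C-Cn/\lambda$.

For the local rule, Proposition 2(b) gives $\mathbb P(\Delta_k\le|\zeta_k|)\le C/\lambda$, and so $\lambda\mathbb E\sum_{k<n}e_k\le nd\bar a+C+Cn/\lambda$. Apply Proposition 1 with multiples of $\lceil\lambda\rceil$. ∎

### 3.4 Sampling the flow along a chosen path

This subsection concerns the flow alone. Under the assumptions of Theorem 2,
$$\sigma^2=\sum_{i\ne j}p_iG_{ij}(f_j-f_i)^2>0.$$
Let $\mu=1+\bar b/\lambda\in[\frac34,\frac54]$, and let $s>0$ be small. For a sequence $y=(y_0,\dots,y_n)$ define
$$\Phi(y)=\frac1n\sum_{k<n}f(\beta(y_k)),\qquad w(y)_k=\frac{y_{k+1}-y_k-\mu}{s}.$$

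Scales $L$ are powers of two dividing $n$. An *$L$-block* is a set of indices $[jL,(j+1)L)$, and $\Pi_L$ averages over these blocks. We write $\|z\|_r=(n^{-1}\sum_{k<n}\mathbb E|z_k|^r)^{1/r}$. A quantity indexed by blocks is regarded as constant on each block.

An *$L$-path* is a sequence with $y_0=1$ and spacings at least $1/4$, whose slope $w(y)$ is an integer constant on each $L$-block. Its complexity is
$$|y|_L=1+\frac Ln\sum_{k<n}|w(y)_k-w(y)_{k-1}|,\qquad w(y)_{-1}=0.$$
Since $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$, we have $\sum_ye^{-(n/L)|y|_L}\le1$. Jensen's inequality applied to $\ln\sum_ye^{Z(y)-(n/L)|y|_L}$ gives a selection principle. If $\mathbb Ee^{Z(y)}\le1$ for each fixed $L$-path, then every *random* $L$-path satisfies
$$\mathbb EZ(y)\le\frac nL\,\mathbb E|y|_L.\tag{7}$$
For pairs of paths the complexities add.

We also use the following fact repeatedly. Given its past, the future of $\beta$ has a density at most $1/\min p_i$ with respect to the stationary law.

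Let $L_0$ be the least power of two with $L_0\ge s^{-1/2}$. For an $L_0$-path $y$ and its block $j$, define
$$R_j=L_0^{-1/2}\max_{\phi\in\{b,S\}}\max_l\Big|\sum_{k\le l}\tilde\phi(\beta(y_k))\Big|,\qquad N_j=\sup_{\rho\ge0}\big(\#\{k:\operatorname{dist}(y_k,\mathcal N)\le\rho/L_0\}-C_1\rho\big).$$
Here $k$ and $l$ range over the block, and $C_1=8+7\nu_*$.

***Proposition 3***

*(a) Let $\beta$ be stationary, let $y,y'$ be fixed sequences with spacings at least $1/8$, and let $|t|\le1$. Then*
$$\ln\mathbb Ee^{tn(\Phi(y)-\Phi(y'))}\le Ct^2\sum_{k<n}|y_k-y'_k|,\qquad\ln\mathbb Ee^{tn\Phi(y)}\le Ct^2n.$$

*(b) For random $L$-paths $y,y'$ with $L\ge L_0$,*
$$|\mathbb E\Phi(y)-\mathbb E\Phi(y')|\le C\sqrt s\,\Big(\frac{\|y-y'\|_1}{Ls}+\mathbb E|y|_L+\mathbb E|y'|_L\Big).$$

*(c) For a fixed $L_0$-path, $R_j^2$ and $N_j$ have uniform exponential tails. For a random one, $\|R\|_2^2+\|N\|_1\le C(1+\|w(y)\|_1)$.*

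**(Proof of Proposition 3)**

(a) Extend $\beta$ to $\mathbb R$. For a finite signed sum $\omega$ of point masses, define the vector
$$\mathcal K(x)=\int_{[x,\infty)}e^{(z-x)G}f\;\omega(dz).\tag{8}$$
The martingale $\mathbb E[\int f(\beta)\,d\omega\mid\beta\text{ up to }x]$ starts from $0$ at $-\infty$. It is the compensated sum of the jumps $\mathcal K_{\beta(x)}(x)-\mathcal K_{\beta(x-)}(x)$. If $|\mathcal K|\le C$, its exponential martingale gives
$$\ln\mathbb E\exp\Big(t\int f(\beta)\,d\omega\Big)\le Ct^2\int|\mathcal K|\,dx.$$
In both of our cases $|\mathcal K|\le C$, by the spacing condition and $|e^{xG}f|\le Ce^{-\kappa x}$. A single unit mass contributes at most $C$ to $\int|\mathcal K|$. A pair of opposite masses at $y_k$ and $y'_k$ contributes at most $C|y_k-y_k'|$.

(b) Use (a) with $t=\pm1/(L\sqrt s)$, and then (7).

(c) Adding the bounded term $\sum_{k>l}(e^{(y_k-y_l)G}\tilde\phi)(\beta(y_l))$ turns the partial sum in $R_j$ into a martingale with bounded increments. The maximal Azuma inequality gives $\mathbb Ee^{\kappa R_j^2}\le C$, conditionally on the earlier blocks.

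For $\rho\ge L_0/8$, the count in $N_j$ is at most $8\rho$. For smaller $\rho$, the neighbourhoods of the points $y_k$ are disjoint. The counts are then dominated by Poisson processes in $\rho$ of rate $2\nu_*$, independent between blocks. By the exponential martingale, the $N_j$ are dominated by independent variables with tail $e^{-2t}$. Finish with (7) and $\mathbb E|y|_{L_0}\le1+2\|w(y)\|_1$. ∎

Part (b) gives the right order for one doubling of the scale. The sharp constant requires a wide band of scales at once.

Fix an arithmetic progression $y_0,\dots,y_{KL}$ with spacing at least $1/4$. For $h\in\mathbb Z^{K+1}$, interpolated linearly, set
$$y^h_k=y_k+Ls\,h(k/L),\qquad\Gamma(h)=\frac1{\sigma L\sqrt s}\sum_{k<KL}\big(f(\beta(y_k))-f(\beta(y_k^h))\big).$$
For $B\ge1$ let $\varphi_B(z)=\inf_{z'}\{z'^2/2+B|z-z'|\}$, which equals $z^2/2$ when $|z|\le B$. Define
$$Z^+=\max\Big\{\Gamma(h)-\sum_j\varphi_B(\nabla h_j):\ |h_0|,|h_K|\le K,\ y^h\text{ has spacings}\ge\tfrac14\Big\},$$
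$$Z^-=\max\big\{\Gamma(h)-D(h):\ h_0=h_K=0,\ \max_j|\nabla h_j|\le B\big\}.$$

***Proposition 4***

*For $\delta>0$ and each sufficiently large power of two $K$, there are $B$ and $K_1>8B$ with the following property. If $\beta$ is stationary, $L\sqrt s\ge K_1$ and $KLs\le1/K_1$, then*
$$\mathbb Ee^{Z^+/K}\le K^{\alpha_*+\delta},\qquad\mathbb Ee^{-Z^-/K}\le K^{-\alpha_*+\delta}.$$

**(Proof of Proposition 4)**

*Step 1: the Gaussian problem.* Take a white noise on $[0,K]\times\mathbb R$. Let $\mathcal W(h)$ be its signed mass between the axis and the graph of $h$, and realize $W_j(z)$ as the signed mass of $[j,j+1]\times[0,z]$. Let $\hat Z^\pm$ be the supremum of $\mathcal W-D$ over integer $h$, subject only to the boundary conditions of $Z^\pm$.

For integer $h$, let $X_j(h)$ be the largest absolute difference between the part of $\mathcal W(h)$ over $[j,j+1]$ and $W_j(h_j+z)$, for $|z|\le1$. These variables are independent in $j$, and $\mathbb Ee^{X_j(h)}\le e^{C(1+|\nabla h_j|)}$. So for a large absolute constant $C'$,
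$$\Xi=\sup_{h\in\mathbb Z^{K+1},\,|h_0|\le K}\ \sum_j\big(X_j(h)-C'(1+|\nabla h_j|)\big)\quad\text{satisfies}\quad\mathbb Ee^\Xi\le1.$$
Let $h$ be real with $|h_0|\le K$, and let $\hat h$ be its rounding. For every $\vartheta\in(0,1)$ it follows that
$$\big|\mathcal W(\hat h)-D(\hat h)-W(h)+D(h)\big|\le\Xi^++\vartheta D(h)+C_\vartheta K.\tag{9}$$

By Brownian scaling, the maximum of $W-(1\pm\vartheta)D$ with zero boundary values has the law of $(1\pm\vartheta)^{-1/3}Z_K$. For other boundary values, subtract their linear interpolant $h^{\rm lin}$. The maximum is then at most a variable of that law plus $W(h^{\rm lin})$, which is Gaussian with variance at most $K^2$. There are $(2K+1)^2$ choices of boundary values. For fixed $t\ge1$, (2), (9) and Hölder's inequality now give
$$\mathbb Ee^{t\hat Z^+/K}\le K^{2+t(1-\vartheta)^{-1/3}\alpha_*+o(1)},\qquad\mathbb Ee^{-\hat Z^-/K}\le K^{-(1+\vartheta)^{-1/3}\alpha_*+o(1)}.$$
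Take $t$ large and $\vartheta$ small, and use Jensen's inequality. The asserted bounds then hold for $\hat Z^\pm$ with $\delta/2$, for all large $K$. Fix such a $K$.

*Step 2: convergence.* Let $L^2s\to\infty$ and $Ls\to0$, along any sequence of progressions. We claim that $\Gamma\to\mathcal W$ in finite-dimensional distributions.

A finite combination $\sum c_h\Gamma(h)$ equals $(\sigma L\sqrt s)^{-1}\int f(\beta)\,d\omega$, where $\omega$ consists of separated clusters of total mass zero and width $O(Ls)$. Set $\Omega(x)=\omega([x,\infty))$. In (8), $\mathcal K=\Omega f$ up to an error whose square has integral $O(L^3s^2)=o(L^2s)$. By Riemann sums,
$$\frac1{L^2s}\int\Omega^2dx\to\operatorname{Var}\sum c_h\mathcal W(h).$$
Up to $o(L^2s)$, the predictable variation of the martingale is therefore
$$\int\Omega(x)^2\sum_jG_{\beta(x)j}(f_j-f_{\beta(x)})^2\,dx.$$
This has mean $\sigma^2\int\Omega^2$. By exponential mixing, its variance is at most $C\int\Omega^4=O(L^2s)$. The jumps of the martingale are $O(1)=o(L\sqrt s)$. The martingale central limit theorem (Ethier and Kurtz, 1986, Section 7.1) proves the claim.

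*Step 3: truncation.* Proposition 3(a) gives $\ln\mathbb Ee^{2\Gamma(h)/K}\le C+C\sum_j|\nabla h_j|/K$. So the profiles with $\max|\nabla h_j|>B$ contribute to $\mathbb Ee^{Z^+/K}$ at most the sum, over these profiles, of
$$\exp\Big(C+\frac1K\sum_j\big(C|\nabla h_j|-\varphi_B(\nabla h_j)\big)\Big).$$
This sum does not depend on $L$ or $s$, and it tends to $0$ as $B\to\infty$ by dominated convergence. Also, the restriction $|\nabla h_j|\le B$ changes $\mathbb Ee^{-\hat Z^-/K}$ by an amount that tends to $0$.

Fix $B$ large. Only finitely many profiles remain. Step 2 and the exponential bound above give convergence of the corresponding exponential moments. A large $K_1$ completes the proof. ∎

We can now add up the scales. Let $L_0\le L_1\le2/s$ and $J_1=\ln(L_1/L_0)$. For a sequence $x$ with $x_0=1$ and spacings at least $1/2$, round each $x_{jL}$ to the nearest point of $1+jL\mu+Ls\mathbb Z$ and interpolate linearly. The result is an $L$-path $x^L$ with $|w(x^L)-\Pi_Lw(x)|\le1$.

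***Proposition 5***

*Let $\delta>0$ be small, and let $s$ be small in terms of $\delta$.*

*(a) For any such integrable random $x$, and any splitting $\Pi_{L_0}w(x)=w'+w''$,*
$$\mathbb E\big[\Phi(x^{L_1})-\Phi(x^{L_0})\big]\le\sigma\sqrt s\Big((\alpha_*+\delta)J_1+\frac{1+\delta}2\|w'\|_2^2+C+C(1+J_1)\|w''\|_1\Big).$$

*(b) For $n=L_1$, there is an $L_0$-path $y$, determined by $\beta$ on $[0,n\mu+1]$, with $|w(y)|\le CJ_1$ and*
$$\mathbb E\Phi(y)\le-\sigma\sqrt s\Big((\alpha_*-\delta)J_1+\frac{1-\delta}2\|w(y)\|_2^2-C\Big).$$

**(Proof of Proposition 5)**

In this proof $C$ is independent of $K$ and $\delta$, while $C_K$ may depend on both. Use Proposition 4 with $\delta/2$. Divide the range $[L_0,L_1]$ into consecutive bands $[L,KL]$ to which it applies, together with at most $C_K$ doublings at the two ends. The number of bands lies between $J_1/\ln K-C_K$ and $J_1/\ln K$. Let $\mathcal S$ be the set of endpoints of all bands and doublings.

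Let $w_{[L]}=(\Pi_L-\Pi_{2L})w(x)$ for $L<L_1$, and $w_{[L_1]}=\Pi_{L_1}w(x)$. Set
$$P_L=\sum_{L\le L'\le L_1}\frac L{L'}\,\|w_{[L']}\|_1.$$
Since $\Pi_Lw(x)=\sum_{L'\ge L}w_{[L']}$ and $w_{[L']}$ is constant on $L'$-blocks,
$$\mathbb E|x^L|_L\le3+2P_L,\qquad\|x^L-x^{2L}\|_1\le CLs(1+P_L).$$
The projections defining the $w_{[L]}$ are mutually orthogonal and have $L^1$ operator norm at most $2$. Hence $\sum_{\mathcal S}P_L\le2|\mathcal S|^{1/2}\|w'\|_2+4|\mathcal S|\|w''\|_1$, and so
$$C\sum_{L\in\mathcal S}(1+P_L)\le\frac\delta4\|w'\|_2^2+C|\mathcal S|\big(\delta^{-1}+\|w''\|_1\big).\tag{10}$$

For a band and a $KL$-path $y$, let $\bar Z^\pm(y)$ be the average of $Z^\pm/K$ over the $KL$-blocks. Different blocks involve $\beta$ on disjoint intervals, because $BKLs<1/8$. The Markov property, Proposition 4 and (7) give, for random $y$,
$$\pm\mathbb E\bar Z^\pm(y)\le(\pm\alpha_*+\delta/2)\ln K+C\,\mathbb E|y|_{KL}.\tag{11}$$

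(a) On each $KL$-block, $x^L=(x^{KL})^h$ for a profile $h$ allowed in $Z^+$. Therefore
$$\mathbb E\big[\Phi(x^{KL})-\Phi(x^L)\big]\le\sigma\sqrt s\Big(\mathbb E\bar Z^+(x^{KL})+\big\|\varphi_B\big(w(x^L)-w(x^{KL})\big)\big\|_1\Big).$$
The argument of $\varphi_B$ differs from $(\Pi_L-\Pi_{KL})(w'+w'')$ by at most $2$. So the last norm is at most
$$\big(\tfrac12+\tfrac\delta4\big)\|(\Pi_L-\Pi_{KL})w'\|_2^2+C/\delta+2B\|w''\|_1.$$
Sum over the bands using orthogonality and (11). Bound the doublings by Proposition 3(b), and apply (10). This gives (a), once $K$ is so large that $C/(\delta\ln K)\le\delta/2$.

(b) Start from $y_k=1+k\mu$, for which $|\mathbb E\Phi|\le C/n\le C\sqrt s$. Go through the bands from the coarsest to the finest. In each block, replace the current path by its perturbation with a maximizer of $Z^-$. Let $y$ be the final path.

Each band changes the slope by at most $B$. The perturbations vanish at the ends of their blocks, so the intermediate paths are exactly the interpolants $y^L$. Hence
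$$\mathbb E\big[\Phi(y^{KL})-\Phi(y^L)\big]=\sigma\sqrt s\Big(\mathbb E\bar Z^-(y^{KL})+\tfrac12\|(\Pi_L-\Pi_{KL})w(y)\|_2^2\Big).$$
The squared norms add up to $\|w(y)\|_2^2$. Use (11), and then (10) with $x=y$ and $w''=0$. ∎

### 3.5 Full problem with forecasts

Set $\varepsilon=\lambda^{-1/3}$, and define $s_*$ by $s_*^{3/2}=\sigma\bar S/(d\lambda^2)$. We have $\bar S=m_2/m$ and $m\sigma^2=d^2\sum\pi_i\hat\nu_{ij}(a_i-a_j)^2$, so
$$m\alpha_*\sigma\sqrt{s_*}=\Lambda\varepsilon^2.\tag{12}$$
We take $s$ to be a constant multiple of $s_*$. Then $\sqrt s\asymp L_0^{-1}\asymp\varepsilon^2$ and $\lambda s\asymp\varepsilon$.

Below, a block means an $L_0$-block, and $\Pi=\Pi_{L_0}$. To compare the depletion points $x$ with an $L_0$-path $y$, define on block $j$
$$I_j=\sum_k\big(\mathbf 1_{\{i_k\ne\beta(y_k)\}}+e^{-\kappa\Delta_k}\big),\qquad U_j=L_0^{-1/2}\max_l\Big|\sum_{k\le l}\xi_k\Big|.$$
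Doob's inequality gives $\|U\|_2\le C$.

Suppose $\rho_j\ge1+L_0\max_k|x_k-y_k|$ on the block. If $\operatorname{dist}(y_k,\mathcal N)>\rho_j/L_0$, then $i_k=\beta(y_k)$ and $\Delta_k\ge\lambda/L_0$. Consequently
$$I_j\le C(\rho_j+N_j).\tag{13}$$

**(Proof of Theorem 2)**

**Part I: no policy saves more.** Take $s^{3/2}=(1+\delta)^5s_*^{3/2}$. Let $L_1$ be the least power of two that is at least $\max\{L_0,\min\{H,1/s\}\}$, so that $J_1=J+O(1)$. Fix a regular policy with lead $H$ and a multiple $n$ of $L_1$. By Proposition 2(a),
$$\lambda s\,w(x)_k=\tilde b(i_k)+v_k+\xi_k+r_k.\tag{14}$$
Set
$$V=\varepsilon^{-1}\big\|(v_kS_{i_k}^{-1/2})_k\big\|_2,\qquad Q=\varepsilon^{-2}\|r\|_1,\qquad\Theta=1+V+\varepsilon Q.$$

*Step 1: scales below $L_0$.* Take $y=x^{L_0}$, and on block $j$ set
$$\rho_j=C\Big(1+L_0^{-1/2}\max_l\Big|\sum_{k\le l}\lambda s\,w(x)_k\Big|\Big).$$
For large $C$, this is allowed in (13), and it bounds $|w(y)|$ and $|\Pi w(x)|$. By (14),
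$$\rho\le C\big(1+R+U+\varepsilon I+\varepsilon^{-1}\Pi(|v|+|r|)\big).$$
Proposition 3(c) and (13) give $\|R\|_2^2+\|I\|_1\le C\|\rho\|_1$. Hence $\|\rho\|_1\le C(\Theta+\|\rho\|_1^{1/2}+\varepsilon\|\rho\|_1)$. Since $\|\rho\|_1$ is finite,
$$\|\rho\|_1+\|R\|_2^2+\|I\|_1\le C\Theta.\tag{15}$$
Averaging (6) over $k$ now gives
$$\lambda\|e\|_1\ge d\bar a+\mathbb E\Phi(x^{L_0})+\varepsilon^2\Big(\frac{dV^2}{2(1+\delta)}+\kappa Q-C\Theta\Big).\tag{16}$$

*Step 2: the steering cost.* Call a block *good* if the average of $S_{i_k}$ on it is at most $(1+\delta)\bar S$. Any other block has $R_j^2+I_j\ge\kappa L_0$. By (15), the expected fraction of those blocks is at most $C\varepsilon^2\Theta$. On a good block, the Cauchy–Schwarz inequality gives $(\Pi v)^2\le(1+\delta)\bar S\,\Pi(v^2/S)$.

Split $\Pi w(x)=w'+w''$, with
$$\lambda s\,w'=\mathbf 1_{\rm good}\,\Pi v+\Pi\tilde b(\beta(y))+\Pi\xi.$$
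By (14), (15) and $|v|\le1$,
$$\|w'\|_2^2\le(1+\delta)^2\frac{\bar S\varepsilon^2V^2}{(\lambda s)^2}+C\Theta,\qquad\|w''\|_1\le C\varepsilon(\Theta+Q).\tag{17}$$

*Step 3: scales above $L_1$.* We claim that
$$\mathbb E\Phi(x^{L_1})\ge-C\sqrt s\,\big(1+\|\Pi_{L_1}w(x)\|_1\big)\ge-C\varepsilon^2\Theta.\tag{18}$$
The second inequality follows from (15). If $L_1\ge1/s$, the first follows from (7) and the second bound of Proposition 3(a) with $t=-\sqrt s$.

Otherwise $H\le L_1<1/s$. Let $y'$ be the $L_1$-path whose slopes are those of $x^{L_1}$ delayed by $4L_1$ indices, with slope zero at first. Then $\|y'-x^{L_1}\|_1\le4L_1s\|w(x^{L_1})\|_1$. By Proposition 3(b), it suffices to prove the bound for $y'$.

On its $L_1$-block $j\ge4$, the path $y'$ is determined by $x_{(j-4)L_1}$ and $x_{(j-3)L_1}$. These are known at time $T_{(j-3)L_1}$, when the manager has seen the flow up to transport $x_{(j-3)L_1}-1+H$. If $x_{(j-3)L_1}-x_{(j-4)L_1}\le2L_1$, this block of $y'$ lies beyond that point, since
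$$y'_{jL_1}\ge x_{(j-4)L_1}-\tfrac12+4L_1\mu.$$
By the strong Markov property and exponential mixing, the sum of $f(\beta(y'_k))$ over the block then has conditional mean $O(1)$. The same holds for the first four blocks.

In the remaining case, $\Pi_{L_1}w(x)\ge1/(2s)$ on block $j-4$. This happens for an expected fraction at most $2s\|\Pi_{L_1}w(x)\|_1$ of the blocks. So $|\mathbb E\Phi(y')|\le C/L_1+Cs\|\Pi_{L_1}w(x)\|_1$, and (18) follows.

*Step 4: conclusion.* Insert Proposition 5(a), (17) and (18) into (16). By the choice of $s$, the quadratic term taken away is $d\varepsilon^2V^2/(2(1+\delta)^2)$. This leaves
$$\lambda\|e\|_1\ge d\bar a-(\alpha_*+\delta)\sigma\sqrt s\,J_1+\varepsilon^2\big(\kappa V^2+\kappa Q-C\Theta-C(1+J_1)\varepsilon(\Theta+Q)\big).$$
Since $(1+J_1)\varepsilon\to0$ uniformly in $H$, the last bracket is at least $-C$. Proposition 1(a), Theorem 1 and (12) give
$$\lambda^{5/3}\big(u(\lambda,0)-u(\lambda,H)\big)\le(1+\delta)^{5/3}(1+\delta/\alpha_*)\Lambda J+C.\tag{19}$$

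**Part II: a policy that saves this much.** Take $s^{3/2}=(1-\delta)^2s_*^{3/2}$. If $H<2L_0$, then $J=O(1)$ and $u(\lambda,H)\le u(\lambda,0)$ suffices. Otherwise let $n=L_1$ be the largest power of two not exceeding $\min\{H/2,1/s\}$. Again $J_1=J+O(1)$.

The manager computes the path $y$ of Proposition 5(b) at time $0$ and then tracks it. Let $w_j$ be its slope on block $j$, and let $z_k=x_k-y_k$. On block $j$, use the thresholds of Proposition 2(b) with
$$v_k=\theta_j\frac{S_{i_k}}{\bar S},\qquad\theta_j=\lambda\Big(sw_j-\frac{z_{jL_0}}{L_0}\Big),$$
truncating $v_k$ to the allowed interval if necessary. This rule has lead $H$. Set $\xi_k=\zeta_k-\mathbb E_k\zeta_k$ and $\gamma_j=L_0|z_{jL_0}|$. Then $\gamma_0=0$ and $|\theta_j-\lambda sw_j|\le C\varepsilon\gamma_j$.

Let $\mathcal O$ be the event that all $R_j$, $N_j$ and $U_j$ are at most $\varepsilon^{-1/4}$. The restriction of $y$ to a block takes at most $\lambda^C$ values, and Proposition 3(c) applies to each. By Burkholder's inequality, $U_j$ has bounded moments of every order. Hence $\mathbb P(\mathcal O^c)\le C/\lambda$.

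On a block without truncation, Proposition 2(b) gives
$$\lambda(z_{k+1}-z_k)=-\frac{\lambda z_{jL_0}}{L_0}+\tilde b(i_k)+\theta_j\frac{\tilde S(i_k)}{\bar S}+\xi_k+O(e^{-\kappa\Delta_k}).$$
Summing, for $0\le l\le L_0$,
$$L_0\big|z_{jL_0+l}-(1-l/L_0)z_{jL_0}\big|\le C(R_j+U_j+\varepsilon I_j).$$
Combine this with (13), taking $\rho_j=1+L_0\max_k|z_k|$. On $\mathcal O$ we get
$$I_j\le C(1+\gamma_j+R_j+U_j+N_j),\qquad\gamma_{j+1}\le C(1+R_j+U_j)+C\varepsilon\gamma_j.$$
By induction, on $\mathcal O$ we have $\gamma_j\le C\varepsilon^{-1/4}$ and $\theta_j=o(1)$ uniformly, so no truncation occurs. Moreover $\sum\gamma_j^2\le C\sum(1+R_j^2+U_j^2)$, and each block average of $S_{i_k}$ is $\bar S+o(1)$.

The steering term $dS(e^{v/S}-1-v/S)$ in (4) therefore has block average $(1+o(1))d\theta_j^2/(2\bar S)$ on $\mathcal O$. Outside $\mathcal O$ we use $\lambda\mathbb E_ke_k\le C$ and $|\Phi|\le C$. With Proposition 3(c), this yields
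$$\lambda\|e\|_1\le d\bar a+\mathbb E\Phi(y)+(1+\delta)\frac{d(\lambda s)^2}{2\bar S}\|w(y)\|_2^2+C\varepsilon^2\big(1+\|w(y)\|_2\big).$$
Here $d(\lambda s)^2/\bar S=(1-\delta)^2\sigma\sqrt s$. The quadratic term in Proposition 5(b) thus absorbs both terms that contain $w(y)$, up to $C\varepsilon^2$. Hence
$$\lambda\|e\|_1\le d\bar a-(\alpha_*-\delta)\sigma\sqrt s\,J_1+C\varepsilon^2.$$
Proposition 1(b) applies, with $n\ge L_0$. Together with Theorem 1 and (12), it gives
$$\lambda^{5/3}\big(u(\lambda,0)-u(\lambda,H)\big)\ge(1-\delta)^{2/3}(1-\delta/\alpha_*)\Lambda J-C.\tag{20}$$
Since $\delta$ is arbitrary, (19) and (20) prove the theorem. ∎

### 3.6 Related issues

#### 3.6.1 Floods in which refilling does not pay

Assumption (1) marks a real change in the value of a forecast.

***Proposition 6***

*If $(c+d)\min S_i<1<(c+d)\max S_i$, then $\inf_{\lambda\ge1}\big(u(\lambda,0)-u(\lambda,1)\big)>0$.*

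**(Proof of Proposition 6)**

The *lifetime* of a refill is the period after it during which $A$ grows by $1$. If there are $n_T$ refills, the cost up to $T$ is
$$T-\int_0^T(1-cS)\mathbf 1_{\{Y>0\}}dt+d\,n_T+O(1).$$

Call a refill wasteful if $\int(1-cS)^+dt\le d-\kappa$ over its lifetime. The chain may reach the fastest regime quickly and stay there. So for small $\kappa$, each refill made with lead $0$ is wasteful with conditional probability at least $\kappa$. A manager with lead $1$ can simulate the policy and omit these refills, saving at least $\kappa$ on each. Mean lifetimes are bounded, so the original expected cost is at least $T-C(\mathbb En_T+1)$. It follows that
$$u(\lambda,0)-u(\lambda,1)\ge\kappa\big(1-u(\lambda,0)\big).$$

Next choose $t_1>c+d$ with $t_1\min S_i<1$. With lead $1$, refill exactly when the stock is empty and the lifetime would be at least $t_1$. Compared with doing nothing, each lifetime saves at least $\kappa$ times its length. If the slowest regime holds on $[t,t+1+t_1]$ and a visit falls in $[t,t+1]$, then $t$ is within distance $1$ of a lifetime. This event has probability at least $\kappa$ for large $t$ and $\lambda\ge1$. Hence $u(\lambda,1)\le1-\kappa$. The two inequalities prove the claim. ∎

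#### 3.6.2 The single-regime threshold

Equation (49) of Yoshioka (2020) for the optimal threshold reads
$$(1-\bar y)e^{-\lambda\bar y/S}=\frac{dS}{1-cS}.$$
It gives $\lambda\bar y\to a$ as $\lambda\to\infty$, in agreement with the local rule. The positive threshold in equation (57) of that paper is described there as the limit $\lambda\to\infty$, but it is the limit $\lambda\to0$.

The function $S\ln((1-cS)/(dS))$ is concave in $S$. The thresholds of the local rule are thus unimodal in the transport rate, which is the shape that Yoshioka (2020) observed numerically.

## 4. Conclusions

When refilling pays in every regime and visits are frequent, random observation costs of order $\lambda^{-1}$. Without a forecast, knowing the switching matrix saves only $O(\lambda^{-2})$ over the local rule. If the thresholds of the sediment-moving regimes are not all equal, knowing the future flow saves $(\frac23\Lambda+o(1))\lambda^{-5/3}\ln\lambda$. This saving is spread evenly, on a logarithmic scale, over leads between $\lambda^{2/3}$ and $\lambda^{4/3}$ stocks. By contrast, when refilling pays in some regimes and loses in others, a forecast of one stock keeps a positive value however frequent the visits are.

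Theorems 1 and 2 are asymptotic and give no numerical error bound at a particular $\lambda$. For leads of order $\lambda^{2/3}$ or less, Theorem 2 gives only the upper bound $O(\lambda^{-5/3})$. We have not determined the value of a forecast when $a$ is constant on $M_+$ or when $(c+d)\max S_i=1$.
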